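\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\sK}{\mathsf K}
\newcommand{\sF}{\mathsf F}
\newcommand{\sC}{\mathsf C}
\newcommand{\sH}{\mathsf H}

\begin{document}

\title{Regional Quarantine Can Backfire in a Spatiotemporal SQEIAR Epidemic Model: Arbitrary Death Toll Profiles on Domains with Bottlenecks}
\author{Claude}
\date{Autonomous unpublished manuscript}
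\maketitle

\begin{abstract}
In the reaction--diffusion SQEIAR model of Elghandouri, Ezzinbi and Mezzan, susceptible individuals in $n$ regions are placed in a perfect and permanent quarantine. We ask whether more quarantine always means fewer deaths over the whole epidemic. If susceptibles do not move and there is no reinfection, more quarantine never adds deaths. If all classes move, no such principle holds on general domains. For any positive rates and diffusion coefficients, with or without reinfection, and any continuous nonnegative function of the $n$ quarantine rates, we construct a planar domain, regions and initial data whose death toll approximates this function up to a constant factor. The number of people quarantined is negligible on the same scale. Without reinfection, and when the infectious classes share a sufficiently small diffusion coefficient, the attack rate itself can approximate any continuous function with values in $[0,1]$. For example, quarantining less than $1\%$ of a population can raise the attack rate from below $1\%$ to above $99\%$. The domains consist of chambers joined by narrow corridors.
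\end{abstract}

\noindent\textbf{AMS classification:} 35K57; 35B25; 92D30.

\section{Introduction}\label{sec1}

Quarantine was among the main responses to COVID-19, and its cost makes it attractive to confine only parts of a territory. Models used to choose these parts weigh the cost of the measure against its benefit. That there is a benefit seems obvious: a susceptible person who is removed for good can neither catch the disease nor pass it on.

Several theorems support this view. Floyd, Kay and Shapiro \cite{FKS} and Gutfraind \cite{Gut} proved monotonicity of SIR epidemics on fixed contact networks. Penn and Donnelly \cite{PD} proved that infections and deaths decrease with the vaccination effort in multi-group SIR models. The failures of monotonicity known to us concern other mechanisms. A temporary reduction of transmission can lead to a larger outbreak later \cite{HLA,CP,HOL}, and travel restrictions between communities with different risks can increase the final size \cite{ECP}. These measures protect nobody permanently. Vaccination can do harm if a more transmissible strain follows \cite{FKS}, or if people react to the cases they see \cite{Gut}. Monotonicity also fails when susceptibles can remove their infectors \cite{BBM}, and its absence is a known obstacle for stochastic SIR epidemics among random walkers \cite{DS}. For vaccination of migrating hosts, the reproduction number is studied in \cite{CCP,AvD}.

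Elghandouri, Ezzinbi and Mezzan \cite{EEM} introduced a spatial SQEIAR model with \emph{regional quarantine}. It has one strain, no births, no behavioral response, and coefficients that are constant in space and time. They studied an optimal control problem, and their simulation shows a large fall in infections. We ask a prior question: \emph{how can the death toll depend on the quarantine rates in the $n$ regions?} To our knowledge this has not been considered. We prove the following.
\begin{itemize}
\item If susceptibles do not diffuse and there is no reinfection, the toll is nonincreasing in the quarantine, on every domain (Theorem \ref{thm:mono}). This is the analogue of \cite{PD}.
\item For every choice of positive rates and diffusion coefficients, with or without reinfection, a constant multiple of the toll can approximate any continuous nonnegative function of the quarantine rates (Theorem \ref{thm:all}).
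\item Without reinfection, and when the infectious classes share a sufficiently small diffusion coefficient, the attack rate can approximate any continuous function with values in $[0,1]$ (Theorem \ref{thm:attack}).
\end{itemize}
In the last two results, the planar domain, the regions and the initial data are constructed from the target function and the tolerance. Both results also hold for patch models with symmetric migration. Thus the principle of Penn and Donnelly does not survive the migration of hosts, even up to a constant factor.

We first construct patch models and then realize them by chambers and thin corridors. This way of passing between ordinary and partial differential equations is due to Hale and Vegas \cite{HV} and to Morita and Jimbo \cite{MJ}. We prove the version that we need, which controls integrals over infinite time. The main new step shows that a delayed outbreak can have a size proportional to the exponential of the number of susceptibles left by an earlier one. Applying this step twice produces the functions in the following classical theorem.

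\begin{theorem}[Sz\'asz \cite{Sz}]\label{thm:szasz}
If $G$ is continuous with compact support on $[0,\infty)^n$, then, uniformly for $y$ in bounded sets,
\[
\sum_{j\in\mathbb N^n}G(j/m)\prod_{i=1}^n e^{-my_i}\frac{(my_i)^{j_i}}{j_i!}\longrightarrow G(y)\qquad(m\to\infty).
\]
\end{theorem}

\noindent The paper \cite{Sz} treats $n=1$. For every $n$, the statement follows from Chebyshev's inequality for independent Poisson variables with means $my_i$.

Section \ref{sec2} recalls the model. Section \ref{sec3} gives a criterion for global existence and the reduction to patches. Sections \ref{sec4}, \ref{sec5} and \ref{sec6} prove the three results above. Section \ref{sec7} applies them to the COVID-19 parameters of \cite{EEM}, and a conclusion follows.

\section{SQEIAR Epidemic Model}\label{sec2}

Let $S,Q,E,A,I,R$ be the densities of susceptible, quarantined, exposed, asymptomatic, infected and recovered individuals in a smooth bounded domain $\Omega$. Without treatment, the model of \cite{EEM} reads
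\begin{equation}\label{model}
\left\{\begin{aligned}
\partial_tS&=D_1\Delta S-\Lambda S+\xi R-vS,\\
\partial_tQ&=D_2\Delta Q+vS,\\
\partial_tE&=D_3\Delta E-kE+\Lambda S,\\
\partial_tA&=D_4\Delta A-\eta A+(1-z)kE,\\
\partial_tI&=D_5\Delta I+zkE+(1-p)\eta A-fI,\\
\partial_tR&=D_6\Delta R-\xi R+\alpha fI+p\eta A,
\end{aligned}\right.
\end{equation}
with $\Lambda=\delta E+\mu A+(1-q)I$ and homogeneous Neumann conditions. We work with nonnegative mild solutions in $L^\infty$. Except that $D_1=0$ in Section \ref{sec4}, we assume
\begin{equation}\label{hyp}
k,\ \eta,\ f,\ \delta,\ \mu,\ 1-q,\ \tau,\ D_1,\dots,D_6>0,\qquad z,p,\alpha\in(0,1),\qquad \xi\ge0 .
\end{equation}
Here $\tau$ is the length of the quarantine campaign. Treatment at a constant rate for all times only changes $f$ and $\alpha$, so it is covered as well.

\begin{definition}
A \emph{configuration} consists of a smooth, bounded, simply connected domain $\Omega\subset\mathbb R^2$, disjoint connected open regions $\omega_1,\dots,\omega_n\subset\Omega$, and smooth data $S_0,E_0\ge0$ satisfying the Neumann condition. The other four classes are initially empty. A \emph{policy} is a vector $\theta\in\Theta:=[0,1]^n$, and its quarantine rate is
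\[
v(t,x)=\chi_{[0,\tau]}(t)\sum_{i=1}^n\theta_i\chi_{\omega_i}(x).
\]
\end{definition}

The set $\Theta$ contains the range $[0,1/n]^n$ allowed in \cite{EEM}. Let $N=\int_\Omega(S_0+E_0)$ be the initial population. The total numbers of infections, deaths and quarantined individuals are
\[
\cZ(\theta)=k\int_0^\infty\!\!\int_\Omega E,\qquad
\cD(\theta)=(1-\alpha)f\int_0^\infty\!\!\int_\Omega I,\qquad
\cQ(\theta)=\int_0^\tau\!\!\int_\Omega vS .
\]
When the infection dies out, integration of \eqref{model} gives $\cZ=\int E_0+\iint\Lambda S$ and
\[
\cD=\kappa\cZ,\qquad \kappa=(1-\alpha)\bigl(z+(1-z)(1-p)\bigr).
\]
If $\xi=0$, then $\cZ/N\in[0,1]$ is the attack rate.

Put $Y=(E,A,I)^T$, $b=(\delta,\mu,1-q)^T$ and $e_1=(1,0,0)^T$, so that $\Lambda=b\cdot Y$. The reaction term for $Y$ is $M(S)Y$, where
\[
M(S)=Se_1b^T-\sK,\qquad
\sK=\begin{pmatrix}k&0&0\\-(1-z)k&\eta&0\\-zk&-(1-p)\eta&f\end{pmatrix}.
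\]
Define $\phi=\sK^{-1}e_1$, the threshold density $S_c=1/(b\cdot\phi)$, and $\ell^T=S_cb^T\sK^{-1}$. The vectors $\phi$ and $\ell$ are positive, and
\begin{equation}\label{alg}
\begin{gathered}
M(S_c)\phi=0,\qquad \ell^TM(S)=(S-S_c)b^T,\\
\ell\cdot e_1=k\phi_1=1,\qquad p\eta\phi_2+\alpha f\phi_3=1-\kappa .
\end{gathered}
\end{equation}
The matrix $M(S_c)$ is irreducible with nonnegative off-diagonal entries. By the Perron--Frobenius theorem, $0$ is a simple eigenvalue and the other eigenvalues have negative real parts.

To treat both cases of reinfection together, we set $(\hat R,\kappa_*)=(R,\kappa)$ if $\xi>0$, and $(\hat R,\kappa_*)=(0,1)$ if $\xi=0$. Thus $\kappa_*$ is the proportion of infected individuals who do not become susceptible again.

\section{Existence of solutions and reduction to patches}\label{sec3}

\begin{definition}
A \emph{network} is a finite forest whose vertices are called patches. Patch $j$ has a volume $V_j>0$, initial densities $S_j(0),E_j(0)\ge0$, and a coverage vector $a_j\in[0,1)^n$ with $\sum_ia_{ji}<1$. Each edge has a conductance $c_{jl}=c_{lj}>0$. The dynamics are \eqref{model}, with $\Delta$ and $v$ replaced by
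\[
(\cL y)_j=\frac1{V_j}\sum_{l\sim j}c_{jl}(y_l-y_j),\qquad v_j=\chi_{[0,\tau]}(t)\,a_j\cdot\theta .
\]
Integrals over $\Omega$ are replaced by sums with weights $V_j$.
\end{definition}

Solutions on a network are global because the total mass does not increase. The next lemma holds both on domains and on networks.

\begin{lemma}\label{lem:trap}
There are $c_0,C_0>0$, independent of the domain or network and of the $D_i$, with the following properties for $0<\sigma<S_c$.
\begin{enumerate}
\item[(i)] If $S\le S_c-\sigma$ on $[T,t]$, then $\|Y(t)\|_r\le C_0e^{-c_0\sigma(t-T)}\|Y(T)\|_r$ for $r=1,\infty$.
\item[(ii)] Suppose that, at some time $T\ge\tau$,
\begin{equation}\label{trap}
\|S(T)\|_\infty+\|\hat R(T)\|_\infty<S_c-2\sigma,\qquad \|Y(T)\|_\infty<c_0\sigma^2 .
\end{equation}
Then the solution is global and bounded, and $S\le S_c-\sigma$ on $[T,\infty)$.
\end{enumerate}
\end{lemma}

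\begin{proof}
By comparison for cooperative systems, the vector of $L^r$ norms of $E,A,I$ at time $t$ is at most $e^{(t-T)M(S_c-\sigma)}$ applied to the same vector at time $T$. Since $\ell^TM(S_c-\sigma)=-\sigma b^T\le-c\sigma\ell^T$, part (i) holds for every $c_0\le c$.

As long as $S\le S_c-\sigma$, the equations for $S$ and $R$ give
\[
\|S(t)\|_\infty\le\|S(T)\|_\infty+\xi\int_T^t\|R\|_\infty
\le\|S(T)\|_\infty+\|\hat R(T)\|_\infty+C\int_T^t\|Y\|_\infty .
\]
The last term is at most $CC_0c_0\sigma/c$, which is less than $\sigma$ if $c_0$ is small. Hence $S$ never reaches $S_c-\sigma$. Then $\|Y\|_\infty$ decays exponentially and all six components stay bounded.
\end{proof}

We call a network \emph{settled} if \eqref{trap} holds for all $\theta\in\Theta$ with common $T$ and $\sigma$. Then $Y$ and $\hat R$ decay exponentially, uniformly in $\theta$, and $\cQ,\cZ$ are continuous on $\Theta$. Moreover, for any fixed $\sigma'\le\sigma/3$, condition \eqref{trap} holds with $\sigma'$ at all large times. We use three operations on settled networks.
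\begin{itemize}
\item Multiplying all volumes and conductances by a constant multiplies $N,\cQ,\cZ$ by that constant.
\item A disjoint union is settled, and $N,\cQ,\cZ$ add.
\item Joining the components into a tree by edges of small conductance gives a settled network, and changes $\cQ,\cZ$ uniformly little. Indeed, \eqref{trap} is an open condition and Lemma \ref{lem:trap} bounds the tails uniformly.
\end{itemize}

We now turn a connected network into a domain. Draw the tree in the plane with long straight edges. Replace vertex $j$ by a smooth convex chamber $B_j$ of area $V_j$, whose boundary is flat and perpendicular to each incident edge near the point where they cross. If the drawing is large enough, the chambers are disjoint and meet only their own edges. Let $L_{jl}$ be the length of the segment between adjacent chambers, and thicken this segment to a corridor of width $hc_{jl}L_{jl}$. Round the corners with a fixed profile scaled by $h$. For small $h$ we obtain a smooth simply connected domain $G_h$.

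Let $\iota y$ be the function equal to $y_j$ on $B_j$ and to $0$ elsewhere. Its adjoint $\Pi$ maps a function to its means over the chambers. Let $P^h_t=e^{th^{-1}\Delta}$, with Neumann conditions on $G_h$.

\begin{lemma}\label{lem:semi}
As $h\to0$, we have $\|P^h_t-\iota e^{t\cL}\Pi\|_{L^2\to L^2}\to0$ locally uniformly in $t>0$. For each $t>0$, the norm $\|P^h_t\|_{L^2\to L^\infty}$ stays bounded.
\end{lemma}

\begin{proof}
At each end of a corridor, let $\Sigma$ be a cross-section just beyond the rounding, at distance of order $h$ from the adjacent chamber $B_j$. Let $w_\Sigma$ be the mean of $w\in H^1(G_h)$ over $\Sigma$. Then
\begin{equation}\label{poinc}
|w_\Sigma-(\Pi w)_j|\le C|\log h|\,\|\nabla w\|_2,\qquad
\|w-\iota\Pi w\|_2\le C\|\nabla w\|_2+C\sqrt h\,|\Pi w| .
\end{equation}
For the first bound, link $\Sigma$ to $B_j$ through the mouth of the corridor and $O(|\log h|)$ half-discs of doubling radii. By the trace and Poincar\'e inequalities, consecutive means differ by at most $C\|\nabla w\|_2$, and in the plane this constant is scale invariant. For the second bound, apply the Poincar\'e inequality to $w-(\Pi w)_j$ in the chambers and to $w-w_\Sigma$ in the mouths and corridors. The latter have area $O(h)$, so the first bound controls the contribution of $w_\Sigma$.

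Let $\|u\|_2\le1$ and $w=(1-h^{-1}\Delta)^{-1}u$. Then $\|w\|_2\le1$ and $\|\nabla w\|_2\le\sqrt h$. Test the equation for $w$ against the function that equals a constant $y_j$ on $B_j$ and up to its cross-sections, and is affine along the corridors. By \eqref{poinc},
\[
\sum_jV_j(\Pi w-\Pi u)_jy_j+\sum_{\text{edges}}c_{jl}\bigl((\Pi w)_j-(\Pi w)_l\bigr)(y_j-y_l)=o(1)|y|
\]
uniformly in $u$. Using \eqref{poinc} again, $(1-h^{-1}\Delta)^{-1}-\iota(1-\cL)^{-1}\Pi\to0$ in norm. Both operators are self-adjoint with spectrum in $[0,1]$. Applying the continuous function $r\mapsto e^{t-t/r}$, which vanishes at $0$, gives the first claim.

The domains $h^{-1}G_h$ satisfy a uniform cone condition, and hence a uniform embedding $H^1\subset L^4$. By \cite[Section 2.4]{Dav} and scaling, $\|e^{h^2\Delta}\|_{L^1\to L^2}\le C/h$ on $G_h$. Now let $w=e^{t\Delta}u$ with $\|u\|_1=1$. From \eqref{poinc} we get $\|w\|_2^2\le C\|\nabla w\|_2^2+C$, and so $\frac{d}{dt}\|w\|_2^2\le-c\|w\|_2^2+C$. Therefore $\|P_t^h\|_{L^1\to L^2}^2\le C+Ch^{-2}e^{-ct/h}$ for $t\ge h^3$. Duality gives the second claim.
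\end{proof}

\begin{proposition}\label{prop:transfer}
For every settled network and every $\varepsilon>0$, there are $h>0$ and a configuration with the following properties. Its solutions are global and bounded for all $\theta\in\Theta$, and its quantities $h^{-1}(N,\cQ,\cZ)$ are within $\varepsilon$ of those of the network, uniformly on $\Theta$.
\end{proposition}

\begin{proof}
We may assume that the network is connected. Take $\Omega=\sqrt h\,G_h$. After rescaling, \eqref{model} is posed on $G_h$ with $h^{-1}\Delta$ in place of $\Delta$, and integrals are divided by $h$.

Choose the regions so that $|\omega_i\cap B_j|\to a_{ji}V_j$. To do so, place separated convex pieces of these areas inside the chambers, and join the pieces of each index into a tree by very thin tubes. Removing such a set does not disconnect $G_h$, so the indices can be treated one after another. Let $y$ be the network solution. As initial data take $e^{t_h\Delta}\iota y(0)$, with $t_h>0$ so small that they are within $h$ of $\iota y(0)$ in $L^2$.

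Fix a finite time $T'$. Truncate the variables in the reaction terms at a level exceeding all values of $y$ by $1$. The truncated reaction $F^h$ is bounded and Lipschitz, uniformly in $h$ and $\theta$. Let $y^h$ be the corresponding solution. Since $F^h$ is affine in $v$, the vector $\Pi F^h(\iota y)$ converges to the reaction term of the network. Duhamel's formula, Lemma \ref{lem:semi} and Gronwall's lemma give $\|y^h(t)-\iota y(t)\|_2\to0$, boundedly on $[0,T']$ and locally uniformly on $(0,T']$.

For each component $i$ and each $t\ge2t_0>0$, Duhamel's formula on $[t-t_0,t]$ gives
\[
\|y_i^h(t)\|_\infty\le\|y_i(t-t_0)\|_\infty+\|P^h_{D_it_0}\|_{L^2\to L^\infty}\|(y^h-\iota y)(t-t_0)\|_2+Ct_0 .
\]
For $t\le2t_0$ we have the bound $\|y_i(0)\|_\infty+Ct_0$. Letting $h\to0$ and then $t_0\to0$, we obtain $\|y_i^h(t)\|_\infty\le\|y_i(t)\|_\infty+o(1)$, uniformly on $[0,T']\times\Theta$.

Hence, for small $h$, the truncation is inactive and $y^h$ satisfies \eqref{trap} with the $T$ and $\sigma$ of the network. Lemma \ref{lem:trap} gives global boundedness and an exponential bound on $\|Y\|_1$ that is uniform in $h$ and $\theta$. Since $T'$ is arbitrary, the integrals converge.
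\end{proof}

\section{Monotonicity for sedentary susceptibles}\label{sec4}

We first show that quarantine does no harm if susceptibles stay in place and immunity is permanent, whatever the other diffusion coefficients are.

\begin{theorem}\label{thm:mono}
Let $D_1=0$ and $\xi=0$. Consider any smooth bounded domain and any bounded nonnegative initial data. Let $v,\tilde v\ge0$ be bounded quarantine rates with $\int_0^tv\le\int_0^t\tilde v$ for all $(t,x)$. Then the corresponding solutions satisfy, for all $(t,x)$,
\[
\int_0^t\tilde\Lambda\tilde S\le\int_0^t\Lambda S\qquad\text{and}\qquad\int_0^t\tilde I\le\int_0^tI .
\]
\end{theorem}

\begin{proof}
The solutions are global because $S\le S_0$. Put $Z=\int_0^t\Lambda S$, $\bar Y=\int_0^tY$ and $F=b\cdot\bar Y$. For $0<r<1$, let $t_r(x)$ be the first time, possibly infinite, at which $\exp(-\int_0^tv)\le r$. Since $S=S_0\exp(-F-\int_0^tv)$, Fubini's theorem gives
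\[
Z(t,x)=S_0(x)\int_0^1\bigl(1-e^{-F(t\wedge t_r(x),x)}\bigr)\,dr .
\]
As $\tilde t_r\le t_r$, it follows that $\tilde Z-Z\le S_0\sup_{[0,t]}(\tilde F-F)_+$. Moreover,
\[
\partial_t\bar Y=\operatorname{diag}(D_3,D_4,D_5)\Delta\bar Y-\sK\bar Y+Y(0)+Ze_1,\qquad\bar Y(0)=0,
\]
and this linear system generates a positive semigroup that is bounded on $L^\infty$. Thus $\|(\tilde Z-Z)_+(t)\|_\infty\le C\int_0^t\|(\tilde Z-Z)_+\|_\infty$. Gronwall's lemma gives $\tilde Z\le Z$, and positivity then gives the same order for $\bar Y$.
\end{proof}

\section{Existence of arbitrary death toll profiles}\label{sec5}

On a connected settled network of total volume $V$, the density $S$ converges to a constant, uniformly in $\theta$. By mass balance this constant is $W/V$, where
\[
W(\theta)=N-\cQ(\theta)-\kappa_*\cZ(\theta).
\]
We attach to the network a large, barely supercritical city. Its outbreak takes place long after the original one, and is fed by the $W$ remaining susceptibles.

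\begin{proposition}\label{prop:exp}
Assume \eqref{hyp}. For every connected settled network and all $c_*,\varepsilon>0$, there is a settled network whose quantities $\cQ',\cZ'$ satisfy
\[
|\cQ'-\cQ|+\bigl|\cZ'-\cZ-c_*e^{W}\bigr|<\varepsilon\quad\text{on }\Theta .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: construction.} Add a filter $\sF$, a city $\sC$ and a hinterland $\sH$, with volumes $1$, $\nu/\zeta$ and $1/\zeta$ and with zero coverage. Join $\sF$ to one old patch and to $\sC$, both with conductance $\zeta/D_1$. Join $\sC$ to $\sH$ with conductance $\gamma\zeta/(D_1S_c)$. The patches $\sF$ and $\sH$ start empty. In the city write
\[
S_\sC=S_c+\frac{\zeta X_\zeta}{\nu},\qquad Y_\sC=\frac{\zeta^2U}{\nu},\qquad J_\zeta=\frac{\ell\cdot U}{\ell\cdot\phi},
\]
and take $X_\zeta(0)=\gamma$ and $U(0)=(\ell\cdot\phi)J_0e_1$. The constants $\nu,\gamma,J_0>0$ will be chosen in Step 4. With these fixed, we let $\zeta\to0$. All estimates are uniform in $\theta$.

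We claim that, in the slow time $s=\zeta t\in[0,2]$, the pair $(X_\zeta,J_\zeta)$ converges uniformly to the pair $(X,J)$ determined by
\begin{equation}\label{slow}
\left\{\begin{aligned}
Vx_1'&=x_2-x_1, & x_1(0)&=W/V,\\
x_2'&=x_1-2x_2+S_c, & x_2(0)&=0,\\
X'&=x_2-S_c-\gamma-\kappa_*J,\qquad & X(0)&=\gamma,\\
J'&=\beta XJ, & J(0)&=J_0,
\end{aligned}\right.
\qquad \beta=\frac{b\cdot\phi}{\nu\,\ell\cdot\phi}.
\end{equation}
This solution exists on $[0,2]$ because $X$ is bounded above. Let $M_0$ exceed its values of $|X|+J$ by $1$. In Steps 2 and 3 we work up to time $2/\zeta$, or up to the first time at which $|X_\zeta|+J_\zeta=M_0$ if that comes earlier. On this interval, $S_\sC=S_c+O(\zeta)$ and $Y_\sC=O(\zeta^2)$.

\emph{Step 2: the patches other than $\sC$.} Call these the outer patches. Let $\sigma_0$ be the constant in \eqref{trap} for the old network, and let $\varrho>0$ be small. Choose first $T\ge\tau$ large and then $\zeta$ small. By continuous dependence, at time $T$ the quantities
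\[
\|Y\|_\infty,\quad\|\hat R\|_\infty,\quad S_\sF,\quad S_\sH,\quad\max_{j\text{ old}}|S_j-W/V|
\]
are less than $\varrho$, and the gap $d=S_c-\max_{j\text{ outer}}S_j$ is at least $\sigma_0/2$.

The city feeds the outer patches with infection at rate $O(\zeta^3)$. As long as $d\ge\sigma_0/20$, the comparison in Lemma \ref{lem:trap}(i) and the equation for $R$ therefore give
\begin{equation}\label{outer}
\max_{j\text{ outer}}|Y_j|\le C\bigl(\varrho e^{-c(t-T)}+\zeta^3\bigr),\qquad
\|\hat R\|_\infty\le C\bigl(\varrho e^{-c(t-T)}+\zeta^2\bigr),
\end{equation}
with $C,c$ independent of $\varrho$ and $\zeta$. At an outer patch where $S$ is largest, diffusion can increase $S$ only through the edge to $\sC$. Hence $\dot d\ge-\zeta d-C\zeta^2-\xi\|R\|_\infty$ almost everywhere, and
\[
d\ge e^{-2}\sigma_0/2-C(\varrho+\zeta)>\sigma_0/20 .
\]
So \eqref{outer} persists. Fixing one value of $\varrho$, we get $|Y_j|\le C(e^{-ct}+\zeta^3)$ on the outer patches and $\|\hat R\|_\infty\le C(e^{-ct}+\zeta^2)$, from $t=0$ on. The patches $\sF$ and $\sH$ are subcritical, start empty and are coupled at rates $O(\zeta)$. Therefore, with a smaller $c$,
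\begin{equation}\label{filter}
|Y_\sF|+|Y_\sH|\le C(\zeta e^{-ct}+\zeta^3).
\end{equation}

By \eqref{outer}, the reaction terms in the outer equations for $S$ have integral $O(\varrho+\zeta)$ after time $T$. The old network is connected, so $S$ stays within $O(\varrho+\zeta)$ of its mean there. This mean and $S_\sF$ thus satisfy the integrated form of the first two equations of \eqref{slow}, with error $O(\varrho)+o(1)$. As $\varrho$ is arbitrary, $S_\sF(s/\zeta)\to x_2(s)$ uniformly. In the same way $S_\sH\to0$, since $\sH$ is coupled at rate $O(\zeta^2)$.

\emph{Step 3: the city.} By \eqref{filter},
\[
\dot U=M(S_c)U+\frac{\zeta X_\zeta}{\nu}(b\cdot U)e_1+O(\zeta e^{-ct}+\zeta^2).
\]
The spectral gap of $M(S_c)$ gives $U=J_\zeta\phi+O(e^{-ct}+\zeta)$. Taking the scalar product with $\ell$, we find
\[
\dot J_\zeta=\zeta\beta X_\zeta J_\zeta+O(\zeta e^{-ct}+\zeta^2).
\]
Let $m_R=\nu R_\sC/\zeta$ be the recovered mass in the city. Then
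\[
\dot X_\zeta=\zeta(S_\sF-S_\sC)+\frac{\zeta\gamma}{S_c}(S_\sH-S_\sC)-\zeta S_\sC\,b\cdot U+\xi m_R,
\]
and $S_\sC\,b\cdot U=J_\zeta+O(e^{-ct}+\zeta)$. If $\xi>0$, then \eqref{alg} gives
\[
\dot m_R=-\xi m_R+\zeta(1-\kappa)J_\zeta+O(\zeta e^{-ct}+\zeta^2).
\]
In that case $m_R=O(\zeta)$ and $\xi\int_0^tm_R=\zeta(1-\kappa)\int_0^tJ_\zeta+O(\zeta)$.

For every $\xi\ge0$, the pair $(X_\zeta,J_\zeta)$ thus satisfies the integrated form of the last two equations of \eqref{slow}, with error $o(1)$. By Gronwall's lemma, the bound $M_0$ is not reached and the claim follows.

Up to time $2/\zeta$, the city contributes $k\zeta\int U_1\,dt=\int_0^2J\,ds+o(1)$ to $\cZ'$. The old patches contribute $\cZ+o(1)$, by continuous dependence and the exponential bound of Step 2. By \eqref{filter}, $\sF$ contributes $O(\zeta)$. The patch $\sH$ receives infection only from $\sC$, at rate $O(\zeta^4)$, so it contributes $O(\zeta^2)$. Also $\cQ'\to\cQ$.

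\emph{Step 4: choice of the constants.} Put $\Psi(s)=\int_0^s(s-s')(x_2(s')-S_c)\,ds'$. The system for $(x_1,x_2)$ is affine and cooperative. Hence $\Psi(1)=\Psi_0+\Psi_1W$, where $\Psi_0$ and $\Psi_1>0$ depend only on $V$ and $S_c$. Choose $\nu$ so that $\beta\Psi_1=1$. Let $\varphi_\gamma$ be the Gaussian density with mean $1$ and variance $1/(\beta\gamma)$, and take $J_0=c_*e^{-\beta\Psi_0}\varphi_\gamma(0)$. Integrating \eqref{slow} gives
\[
J(s)=c_*\varphi_\gamma(s)\exp\Bigl(\beta\Psi(s)-\beta\Psi_0-\beta\kappa_*\int_0^s(s-s')J(s')\,ds'\Bigr).
\]
Thus $J\le C\varphi_\gamma$, with $C$ independent of $\gamma$. The last integral is then at most $C((s-1)_++\gamma^{-1/2})$. As $\gamma\to\infty$, it follows that
\[
\int_0^2J\to c_*e^W,\qquad J(2)\to0,\qquad X(2)=-\gamma+O(1).
\]
Take $\gamma$ large and then $\zeta$ small, and put $\sigma=\gamma\zeta/(4\nu)$. At time $2/\zeta$ we have $S\le S_c-3\sigma$ and $\hat R=O(\zeta^2)$, while
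\[
\|Y\|_\infty\le C\zeta^2(J(2)+o(1)),\qquad\|Y\|_1\le C\zeta(J(2)+o(1)),
\]
with $C$ independent of $\gamma$. So \eqref{trap} holds and the new network is settled. By Lemma \ref{lem:trap}, later times contribute at most $C(J(2)+o(1))/\gamma$ to $\cZ'$.
\end{proof}

\begin{theorem}\label{thm:all}
Fix any parameters satisfying \eqref{hyp} and any $n\ge1$. For every continuous $g:\Theta\to[0,\infty)$ and every $\varepsilon>0$, there are a configuration, with global bounded solutions, and a constant $c>0$ such that
\[
\Bigl|\frac{\cD(\theta)}{c}-g(\theta)\Bigr|<\varepsilon\qquad\text{and}\qquad\frac{\cQ(\theta)}{c}<\varepsilon\qquad\text{for all }\theta\in\Theta .
\]
\end{theorem}

\begin{proof}
Let $\mathcal C$ be the closure in $C(\Theta)^2$ of the set of pairs $(\cQ,\cZ)$ of connected settled networks. By the three operations of Section \ref{sec3}, it is a convex cone. Apply Proposition \ref{prop:exp}, divide by $c_*e^N$ and let $c_*\to\infty$. Passing to the closure, we obtain
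\begin{equation}\label{rule}
(\cQ,\cZ)\in\mathcal C\quad\Longrightarrow\quad\bigl(0,e^{-\cQ-\kappa_*\cZ}\bigr)\in\mathcal C .
\end{equation}
Consider a single patch with $S(0)=S_c/4$ and $E(0)=0$, half of which is covered by region $i$. It shows that $(\pi_i,0)\in\mathcal C$, where $\pi_i=1-e^{-\tau\theta_i/2}$. By \eqref{rule}, $(0,y_i)\in\mathcal C$ with $y_i=e^{-\pi_i}$. Hence $\bigl(\sum_ij_i\pi_i,\ m\kappa_*^{-1}\sum_iy_i\bigr)\in\mathcal C$ for all $j\in\mathbb N^n$ and $m\ge1$. A second use of \eqref{rule} gives
\[
\Bigl(0,\ \prod_{i=1}^ny_i^{j_i}e^{-my_i}\Bigr)\in\mathcal C .
\]
The map $\theta\mapsto y(\theta)$ is continuous and injective. So $g=G\circ y$ for some continuous $G\ge0$ with compact support, and Theorem \ref{thm:szasz} yields $(0,g)\in\mathcal C$. Proposition \ref{prop:transfer} and the identity $\cD=\kappa\cZ$ complete the proof, with $c=\kappa h$.
\end{proof}

\section{Existence of arbitrary attack rates}\label{sec6}

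Theorem \ref{thm:all} does not say what share of the population is affected. We now show that, when infectious individuals move slowly, the policy can decide the fate of almost everybody. Throughout this section, $\xi=0$ and $D_3=D_4=D_5=D$, and the other parameters in \eqref{hyp} are fixed.

The construction is a race between two foci of infection at opposite gates of a town. The winner consumes the susceptibles of the town and so starves the loser. Only one of the gates leads to a large city.

\begin{proposition}\label{prop:switch}
Let $\Theta_+,\Theta_-\subset\Theta$ be disjoint compact sets, and let $\varepsilon>0$. For every sufficiently small $D>0$ there is a settled network with
\[
\cQ\le\varepsilon N\ \text{ on }\Theta,\qquad\cZ\ge(1-\varepsilon)N\ \text{ on }\Theta_+,\qquad\cZ\le\varepsilon N\ \text{ on }\Theta_- .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: encoding the two sets.} For $F\in C([0,\tau]^n)$ put
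\[
\mathcal TF(\theta)=\int_0^\infty e^{-t}F\bigl((t\wedge\tau)\theta\bigr)\,dt .
\]
This operator multiplies each monomial by a positive constant. Hence there is a polynomial $P$ with $\pm\mathcal TP\ge3$ on $\Theta_\pm$. Write $P=P_+-P_-$ with $P_-=C_1\sum_i(x_i-\tau-1)^2$. For large $C_1$, both $P_\pm$ are convex and decreasing in each variable on $[0,\tau]^n$. Let $F_\pm$ be a maximum of finitely many tangent planes of $P_\pm$ that is within $1/2$ of $P_\pm$. For small $\lambda\in(0,1/2)$ we have $e^{\lambda F_\pm}\in[3/4,5/4]$, and the functions $\Gamma_\pm=\mathcal Te^{\lambda F_\pm}$ satisfy
\begin{equation}\label{gap}
\pm(\Gamma_+-\Gamma_-)\ge\lambda\quad\text{on }\Theta_\pm .
\end{equation}
Index the planes by disjoint finite sets $\mathcal V_\pm$. Then
\[
\Gamma_\pm(\theta)=\int_0^\infty\max_{j\in\mathcal V_\pm}\psi_j(t)\,dt,\qquad\psi_j(t)=\gamma_je^{-t-(t\wedge\tau)a_j\cdot\theta}\le\tfrac54e^{-t},
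\]
where $\gamma_j>0$, and the $a_j$ are admissible coverage vectors if $\lambda$ is small. Since $t+\log\psi_j$ is affine in $t\wedge\tau$, a maximizing index can be chosen that changes at most $|\mathcal V_\pm|$ times. Put $\Gamma=\max(\Gamma_+,\Gamma_-)$.

\emph{Step 2: the network.} Let $\zeta>0$ be small, let $L=\lceil1/\zeta\rceil$, and define $\rho$ by $D=e^{-\zeta\rho}$. Put $s=\delta S/\rho$, and measure masses in units of $\rho/\delta$. The town is a chain of $L+1$ patches, whose two ends are the gates $+$ and $-$. The full network is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lcccc}
\hline
Patch & Volume & $s(0)$ & Joined to & $D_1\times$ conductance\\
\hline
village $j\in\mathcal V_\pm$ & $\zeta^2$ & $\gamma_j$ & gate $\pm$ & $\zeta^2$\\
town patch & $1/(L+1)$ & $3\zeta$ & next town patch & $\rho^2$\\
city $\sC$ & $\zeta^{-5/2}$ & $\zeta^{5/2}$ & gate $+$ & $\zeta$\\
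hinterland $\sH$ & $\rho^2$ & $0$ & city & $\zeta^{-1/2}$\\
\hline
\end{tabular}
\end{center}
Village $j$ has coverage $a_j$, and the other patches have none. In every patch, $E(0)=e^{-2\rho}/\delta$.

Constants $C$ are independent of $\zeta,\rho,\theta$, while $C_\zeta$ may depend on $\zeta$. The symbol $o(\cdot)$ refers to $\rho\to\infty$ with $\zeta$ fixed, uniformly in $\theta$. All assertions are for $\zeta$ small and then $\rho$ large.

We have $1\le N\le1+C\zeta$ and $s\le5/4$, and hence $\cQ\le C\zeta^2$. The bound on the total mass gives $\Lambda\le C_\zeta\rho$, $s_\sC\le2\zeta^{5/2}$ and $s_\sH\le2\rho^{-2}$. The town mixes at a rate at least $\rho^2/C_\zeta$, and all other terms in its equations are at most $C_\zeta\rho$. So $s$ stays within $C_\zeta/\rho$ of its mean $\bar s$ over the town.

Put $T=\sqrt\rho$. The net number of susceptibles who enter $\sH$ is $\zeta^{-1/2}\int(s_\sC-s_\sH)$, and it is at most $N$. Thus
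\begin{equation}\label{city}
\int_0^Ts_\sC\le C\zeta^{1/2}.
\end{equation}
Outside $\sH$, the function $s$ is a subsolution of the diffusion equation with boundary value $2\rho^{-2}$ at $\sH$. The first Dirichlet eigenvalue of this problem is positive and nondecreasing in $\rho$, so $s(T)\le3\rho^{-2}$ everywhere. As $\xi=0$, it follows that $S\le S_c/4$ for all $t\ge T$. By Lemma \ref{lem:trap}(i), the network is settled, and at most $C\|Y(T)\|_1$ infections occur after $T$.

\emph{Step 3: a path formula.} Since $|b\cdot\sK Y|\le C\Lambda$, we have $\dot\Lambda=D\cL\Lambda+(\rho s+O(1))\Lambda$. The Feynman--Kac formula gives, for $t\le T$,
\begin{equation}\label{FK}
\Lambda_j(t)=e^{-2\rho+o(\rho)}\;\mathbb E\exp\Bigl(\rho\int_0^ts_{w(t-t')}(t')\,dt'\Bigr).
\end{equation}
Here $w$ is the random walk with generator $D\cL$ started at $j$. We use this formula on the exponential scale, in the manner of Freidlin \cite{Fre}. We call the integral of $s$ along a path its \emph{exposure}.

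All jump rates along edges are $e^{-\zeta\rho+o(\rho)}$. So the probability of $L$ or more jumps is at most $e^{-\rho+o(\rho)}$. On the other hand, fix $m$ and a path on $[0,T]$ with at most $m$ jumps along edges. With probability at least $e^{-m\zeta\rho-o(\rho)}$, the reversed walk makes exactly these jumps, each within $O(1/\rho)$ of the prescribed time. Since $\Lambda\le C_\zeta\rho$, formula \eqref{FK} shows that
\begin{equation}\label{budget}
\text{every path with at most $m$ jumps has exposure at most }2+m\zeta+o(1).
\end{equation}

\emph{Step 4: the race.} Put $\Phi(t)=3(1-e^{-\zeta t})$. The equations for the villages and the town are
\begin{align*}
\dot s_j&=\bar s-(1+v_j+\Lambda_j)s_j+O(C_\zeta/\rho),\\
\dot{\bar s}&=\zeta(s_\sC-\bar s)+\zeta^2\sum_{j\in\mathcal V_+\cup\mathcal V_-}(s_j-\bar s)-\overline{\Lambda s}+O(C_\zeta/\rho).
\end{align*}
On $[0,1/\zeta]$, mass balance for the town and villages gives $\bar s\le C\zeta$, and hence $\int_0^{1/\zeta}s_j\le C$. Inserting this in the second equation, and then returning to the first, we get
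\begin{equation}\label{upper}
\bar s\le\Phi'+C\zeta^2,\qquad s_j\le\psi_j+\Phi'+C\zeta^2\qquad\text{on }[0,1/\zeta].
\end{equation}
Define $t_1\in[1/(5\zeta),1/\zeta]$ by $\Phi(t_1)=2-\Gamma-\zeta^{3/4}$. A path with fewer than $L$ jumps visits the villages of at most one gate. By \eqref{upper}, its exposure up to $t_1$ is at most $\Gamma+\Phi(t_1)+C\zeta$. Any other path has exposure at most $5/4+\Phi(t_1)+C\zeta\le5/2$. So \eqref{FK} gives $\Lambda\le e^{-\rho\zeta^{3/4}/2}$ everywhere on $[0,t_1]$. The two equations above now yield
\[
s_j\ge\psi_j-o(1),\qquad\bar s\ge\Phi'-C\zeta^2\qquad\text{on }[0,t_1].
\]

Call a gate \emph{winning} if its function $\Gamma_\pm$ equals $\Gamma$. Consider the path that follows the maximizing village of a winning gate until time $\log(1/\zeta)$, and then stays at that gate until $t_1$. It changes village by passing through the gate, so it has at most $C$ jumps. Its exposure is at least
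\[
\Gamma+\Phi(t_1)-C\zeta\log(1/\zeta)\ge2-2\zeta^{3/4}.
\]
Extend this path by staying in a patch $l$ from $t_1$ to $T$. By \eqref{budget},
\begin{equation}\label{starve}
\int_{t_1}^Ts_l\le3\zeta^{3/4}\quad\text{if $l$ is a winning gate or one of its neighbors.}
\end{equation}

\emph{Step 5: the two outcomes.} Let $\theta\in\Theta_+$. Then gate $+$ wins, and \eqref{starve} applies to the city. Together with $s_\sC\le2\zeta^{5/2}$, it gives $\int_0^Ts_\sC\le C\zeta^{3/4}$. So at most $C\zeta^{1/4}$ susceptibles reach $\sH$ by time $T$. At that time only $o(1)$ susceptibles remain outside $\sH$. Everybody else has been quarantined or infected, and therefore $\cZ\ge N-C\zeta^{1/4}$.

Let $\theta\in\Theta_-$. Then gate $-$ wins, and \eqref{starve} gives $\int_{t_1}^T\bar s\le C\zeta^{3/4}$. For every village,
\[
\int_{t_1}^Ts_j\le s_j(t_1)+\int_{t_1}^T\bar s+o(1)\le C\zeta^{3/4}.
\]
With \eqref{city} and the mixing of the town, this shows that $\int_{t_1}^T\max_ls_l\le C\zeta^{1/2}$.

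Now apply \eqref{FK} at $\sC$ and $\sH$. A walk with fewer than $L$ jumps misses $\mathcal V_-$. By \eqref{gap}, its exposure is at most
\[
\Gamma_++\Phi(t_1)+C\zeta^{1/2}\le2-\lambda+C\zeta^{1/2}.
\]
The other walks have exposure at most $5/2+C\zeta^{1/2}$ and probability at most $e^{-\rho+o(\rho)}$. Hence $\Lambda_\sC,\Lambda_\sH\le e^{-\lambda\rho/2}$ on $[0,T]$, and only $o(1)$ infections occur in these two patches up to $T$. Infections in the town and villages are bounded by their initial mass plus the inflow $\zeta\int_0^Ts_\sC$, which is at most $C\zeta$ in total. So $\|Y(T)\|_1\le C\zeta$, and Step 2 gives $\cZ\le C\zeta$.

It remains to fix $\zeta$ small. Then $\rho$ is as large as required for all sufficiently small $D$.
\end{proof}

\begin{theorem}\label{thm:attack}
Let $\xi=0$, and fix $n\ge1$ and all parameters in \eqref{hyp} other than $D_3,D_4,D_5$. Let $g:\Theta\to[0,1]$ be continuous, and let $\varepsilon>0$. There is $D_*>0$ such that, whenever $D_3=D_4=D_5\in(0,D_*)$, some configuration satisfies
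\[
\Bigl|\frac{\cZ(\theta)}{N}-g(\theta)\Bigr|<\varepsilon\qquad\text{and}\qquad\frac{\cQ(\theta)}{N}<\varepsilon\qquad\text{for all }\theta\in\Theta .
\]
\end{theorem}

\begin{proof}
Take an integer $m>3/\varepsilon$. For $r=1,\dots,m$, apply Proposition \ref{prop:switch} with tolerance $\varepsilon/3$ to the sets $\Theta_+=\{g\ge r/m\}$ and $\Theta_-=\{g\le(r-1)/m\}$. Scale each of these networks to population $1/m$ and take their disjoint union. For a given $\theta$, there is at most one $r$ for which $\theta$ lies in neither set, and that network contributes between $0$ and $1/m$ to $\cZ$. So the union has $N=1$, $\cQ\le\varepsilon/3$ and $|\cZ-g|\le\varepsilon/3+1/m$. Proposition \ref{prop:transfer} completes the proof.
\end{proof}

\section{Application to the COVID-19 parameters}\label{sec7}

The COVID-19 values in Table 1 of \cite{EEM} satisfy \eqref{hyp}. They include reinfection, with $\xi=0.001$, and equal diffusion coefficients $D_i=0.001$. Apply Theorem \ref{thm:all} with $n=1$, $g(\theta)=\theta$ and $\varepsilon=1/1001$. We obtain a configuration, with exactly these parameters, for which
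\[
\cD(1)>1000\,\cD(0)\qquad\text{and}\qquad\cD(1)>1000\,\cQ(1).
\]
If instead $\xi=0$ and $D_3=D_4=D_5$ is small enough, Theorem \ref{thm:attack} with $g(\theta)=\theta$ and $\varepsilon=0.01$ gives the example stated in the abstract.

The paper \cite{EEM} caps the quarantine rate at the reciprocal of the number of regions used, and closes by asking for the ideal number. For a set $P\subset\{1,\dots,n\}$, let $\theta^P$ be the policy that applies the rate $1/|P|$ in the regions of $P$ and the rate $0$ elsewhere, with $\theta^\emptyset=0$.

\begin{corollary}\label{cor}
Assume \eqref{hyp} and let $K>1$. List the subsets of $\{1,\dots,n\}$ in any order $P_1,\dots,P_{2^n}$. There is a configuration for which $\cD(\theta^{P_{r+1}})>K\,\cD(\theta^{P_r})$ for all $r<2^n$.
\end{corollary}

\begin{proof}
The points $\theta^{P_r}$ are distinct. Apply Theorem \ref{thm:all} with $\varepsilon=1$ to a continuous $g\ge0$ with $g(\theta^{P_r})=(3K)^r$.
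\end{proof}

\subsection{Discussion and Implications}

The mechanism behind Theorem \ref{thm:all} is the following. Quarantine damps a small early outbreak, and the people it spares far outnumber the people it confines. They remain susceptible and they travel. Their journey through a bottleneck lasts much longer than an infection, so almost no cases travel with them. On arrival they raise the growth rate of a later outbreak, whose size depends exponentially on that rate. When there is no reinfection, Theorem \ref{thm:mono} shows that the movement of susceptibles is essential.

Corollary \ref{cor} shows that the rate constants and diffusion coefficients alone say nothing about which of these plans saves the most lives. The best number of regions can be any number from $0$ to $n$.

These are worst-case results. The domains have very narrow corridors, and the initial data are tuned and include very small densities of infection. We do not claim that such effects are typical. We also count deaths over the whole epidemic, whereas the cost functional of \cite{EEM} stops at time $\tau$ and contains other terms.

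\section{Conclusion}

In the SQEIAR model, a perfect and permanent quarantine does no harm when susceptibles are sedentary and immunity is permanent. When all classes diffuse, the death toll on suitable planar domains can approximate any continuous nonnegative profile in the quarantine rates, up to scale, for all parameters satisfying \eqref{hyp}. With permanent immunity and slowly moving infectious classes, the same holds for the attack rate and profiles with values in $[0,1]$, without rescaling. A guarantee that regional quarantine saves lives in a moving population must therefore use information about the geometry or the initial state.

\medskip\noindent
\textbf{Future Direction:} Our proofs leave open whether the ratio $\cD(\theta)/\cD(0)$ is bounded on convex domains. They also leave open whether Theorem \ref{thm:attack} remains true when all diffusion coefficients are equal.

\end{document}
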